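# On the size and complexity of lifted relaxations for the $p$-$\alpha$-closest-center problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $p$-$\alpha$-closest-center problem ($p\alpha$CCP), $p$ out of $m$ facilities are opened to minimize the maximum, over $n$ customers, of the sum of distances to the $\alpha$ closest open facilities. Gaar, Joosten and Sinnl derive a lower bound from a lifted linear programming relaxation, which they describe either with infinitely many inequalities or with $\Theta(nm^\alpha)$ variables. We study how far this relaxation can be compressed.

For every fixed $\alpha$, we prove that its extended formulations need $\Omega(nm^{\lceil\alpha/2\rceil})$ inequalities in the worst case, even on metric instances. A flow formulation matches this up to a constant factor for odd $\alpha$ and for $\alpha=2$, and up to a factor $O(\log m)$ otherwise. For fixed $\alpha\ge3$, we also show that $\Omega(m^{\lceil\alpha/2\rceil})$ inequalities per customer are needed merely to attain the same lower bound on all instances, if the constraints of a customer are built from its own distances and the current bound. Finally, if $\alpha$ is part of the input, their best lifted bound is NP-hard to compute, and their weaker lifted bound is #P-hard.

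## 1 Introduction

The $p$-center problem (Hakimi, 1965) asks for $p$ facilities that keep every customer close to one of them. To account for failing facilities, Ristić et al. (2023) studied the $p$-second-center problem, in which the two closest facilities count. Gaar, Joosten and Sinnl (2026), henceforth GJS, investigate the following generalization.

**Definition 1.** Let $I$ be a set of $n$ customers and $J$ a set of $m$ facilities, with distances $d_{ij}\ge0$, and let $1\le\alpha\le p<m$. Let $\mathcal J^\alpha$ be the family of $\alpha$-subsets of $J$, and let $d_{iA}=\sum_{j\in A}d_{ij}$. The $p\alpha$CCP is to find
$$\nu=\min_{P\subseteq J,\ |P|=p}\ \max_{i\in I}\ \min_{A\subseteq P,\ |A|=\alpha}d_{iA}.$$

Given a lower bound $LB$ on $\nu$, the lifted relaxation (LF1) of GJS is the linear program (LP)
$$\begin{aligned}
\mathcal L_1(LB)=\min\ z\quad\text{s.t.}\quad&\textstyle\sum_j y_j=p,\qquad \sum_jx_{ij}=\alpha,\qquad 0\le x_{ij}\le y_j\le1,\\
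&\textstyle\sum_jw_jx_{ij}\le z\quad\text{whenever }\sum_{j\in A}w_j\le\max\{LB,d_{iA}\}\text{ for all }A\in\mathcal J^\alpha,
\end{aligned}$$
where $i$ ranges over $I$ and $w$ over $\mathbb R^m$. We denote its feasible region by $\mathcal P(LB)$. Repeated lifting leads to the bound $LB_1^\#=\min\{LB:\mathcal L_1(LB)=LB\}\le\nu$.

GJS obtain the same bound from a formulation (LF3-V), which has one variable for each customer and each $A\in\mathcal J^\alpha$. They also study a weaker bound $LB_3^\#$, which we recall in Section 5. Both bounds can be computed in polynomial time for fixed $\alpha$. However, GJS report that the subset formulation performs poorly because of its size, and that separating the lifted inequalities is their most expensive separation step. We ask how much of this cost is unavoidable.

We use the following notation. Throughout, $r=\lceil\alpha/2\rceil$ and $[k]=\{1,\dots,k\}$. The incidence vector of $A$ is $\mathbf 1_A$, and $x(A)=\sum_{j\in A}x_j$. Except in Section 5, $\alpha$ is fixed and constants may depend on it.

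An instance is *metric* if its distances extend to a metric on $I\cup J$. This holds if all distances lie in $[\Delta,3\Delta]$ for some $\Delta>0$, since we can put distance $2\Delta$ between any two customers and between any two facilities.

The *extension complexity* $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Equations are not counted. The *nonnegative rank* $\operatorname{rk}_+(M)$ is the least number of nonnegative rank-one matrices with sum $M$.

### 1.1 Contribution and outline

Our main result is that $\operatorname{xc}(\mathcal P(LB))=\Omega(nm^r)$ in the worst case. It needs no complexity assumption. We give a matching formulation for odd $\alpha$ and for $\alpha=2$. For even $\alpha\ge4$, a factor $\log m$ remains between the bounds. In particular, all lifted inequalities for the $p$-second-center problem fit into a formulation of size $O(nm)$, while $\alpha=3$ requires size $\Theta(nm^2)$.

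A smaller and weaker relaxation might still attain $LB_1^\#$. For $\alpha\ge3$, we exclude this for relaxations that, like (LF1), treat the customers one at a time. If such a relaxation uses $o(m^r)$ inequalities per customer, it misses the optimum of a metric instance on which $LB_1^\#=\nu$.

We also show that the polynomial-time results of GJS do not extend to variable $\alpha$ unless P = NP. The weaker bound $LB_3^\#$ is then even harder to compute than $\nu$ itself, unless the polynomial hierarchy collapses.

Section 2 contains the flow formulation. Section 3 constructs matrices of large nonnegative rank, and Section 4 turns them into instances of the $p\alpha$CCP. Section 5 treats variable $\alpha$, and Section 6 concludes.

### 1.2 Literature review

**Lifting for center problems.** Gaar and Sinnl (2022, 2023) developed iterative lifting for the $p$-center and the $\alpha$-neighbor $p$-center problem. In those problems the objective value is a single distance. In the $p\alpha$CCP it is a sum, so each customer contributes a knapsack polytope with a cardinality constraint.

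**Knapsack polytopes.** Pokutta and Van Vyve (2013) and Avis and Tiwary (2015) proved superpolynomial lower bounds on the extension complexity of knapsack polytopes. For $N$ items, Göös, Jain and Watson (2018) obtained $2^{\Omega(N/\log N)}$, and the recent preprint arXiv:2612.35578 (Appendix B.5) obtains $2^{\Omega(N)}$. Splitting the items into $\alpha$ groups, with one new item per subset of a group, turns the last bound into $m^{\Omega(\alpha)}$ for cardinality $\alpha$. This leaves the constant in the exponent undetermined. Lower bounds with the cardinality as a parameter were proved for independent sets by Gajarský, Hliněný and Tiwary (2018).

**Techniques.** Our formulation combines the meet-in-the-middle method of Horowitz and Sahni (1974) with the standard translation of dynamic programs into flows (Martin, Rardin and Campbell, 1990).

For the lower bound, we use Fiorini's hyperplane separation method, as presented by Rothvoß (2017). Our matrices count violated conditions of an unsatisfiable system, following Hrubeš (2012) and Göös, Jain and Watson (2018). Low-degree test functions and the decomposition of rectangles into pieces with few fixed coordinates come from Chan et al. (2016), Göös et al. (2016) and Kothari, Meka and Raghavendra (2017). Those arguments lose a constant factor in the exponent. We work over a generic linear code and give a decomposition that loses only a constant factor in the size.

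## 2 Flow formulation of the lifted relaxation

For $d\in\mathbb R^m_{\ge0}$, let
$$E(d,LB)=\operatorname{conv}\{(\mathbf 1_A,z):A\in\mathcal J^\alpha,\ z\ge\max\{LB,d(A)\}\}.$$
Note that
$$(x,LB)\in E(d,LB)\iff x\in\operatorname{conv}\{\mathbf 1_A:A\in\mathcal J^\alpha,\ d(A)\le LB\}.\tag{1}$$
The next lemma restates the duality step in Lemma 31 of GJS. We write $d_i$ and $x_i$ for the vectors of customer $i$.

**Lemma 2.** *The region $\mathcal P(LB)$ consists of all $(x,y,z)$ with $y(J)=p$, $x_i\le y\le\mathbf 1$ and $(x_i,z)\in E(d_i,LB)$ for all $i\in I$.*

*Proof.* The generators of $E(d_i,LB)$ satisfy all constraints of (LF1) on $(x_i,z)$. Conversely, the lifted inequalities say that the LP maximizing $w\cdot x_i$ over the admissible $w$ has value at most $z$. This LP is feasible, as $w=d_i$ is admissible. By duality, there are $u_A\ge0$ with $\sum_Au_A\mathbf 1_A=x_i$ and $\sum_Au_A\max\{LB,d_{iA}\}\le z$. Since $x_i(J)=\alpha$, we have $\sum_Au_A=1$. ∎

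**Theorem 3.** *For fixed $\alpha$, the region $\mathcal P(LB)$ has an extended formulation whose number of variables and constraints is*

1. *$O(nm^r)$ if $\alpha$ is odd or $\alpha=2$,*
2. *$O(nm^r\log m)$ if $\alpha$ is even,*
3. *$O(nmU)$ if all distances are integers bounded by $U\ge1$.*

*Proof.* Fix a customer with distance vector $d$. We construct an acyclic network in which each arc has a cost and a label, which is a subset of $J$. On each source-sink path, the labels will partition a set $A\in\mathcal J^\alpha$ and the costs will sum to $\max\{LB,d(A)\}$. Every $A\in\mathcal J^\alpha$ will occur.

Unit flows are convex combinations of paths. We therefore obtain $E(d,LB)$ by letting $x_j$ be the flow on arcs whose label contains $j$, and requiring $z$ to be at least the cost of the flow. By Lemma 2, it suffices to bound the number of arcs.

Let $\mathcal B$ and $\mathcal B'=\{B'_1,\dots,B'_t\}$ be families such that any $B\in\mathcal B$ and $B'\in\mathcal B'$ are disjoint and have $\alpha$ elements in total. Assume $d(B_1')\le\dots\le d(B_t')$, and let $\pi(B)$ be the number of $s$ with $d(B)+d(B'_s)\le LB$. We create:

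- paths $u_t\to\dots\to u_1$ and $v_1\to\dots\to v_t$, with empty labels and zero costs;
- for each $s$, arcs labeled $B_s'$ from $u_s$ and $v_s$ to the sink, with costs $0$ and $d(B_s')$, respectively;
- for each $B$, arcs labeled $B$ from the source to $u_{\pi(B)}$ and $v_{\pi(B)+1}$, with costs $LB$ and $d(B)$, respectively, whenever these nodes exist.

This represents all sets $B\cup B'$ at the correct cost with $O(|\mathcal B|+|\mathcal B'|)$ arcs. It remains to cover $\mathcal J^\alpha$ by such pairs of families.

For odd $\alpha$, order $J$ and use one pair for each $j\in J$. Here $\mathcal B$ consists of the $r$-sets with largest element $j$, and $\mathcal B'$ of the $(r-1)$-sets of elements larger than $j$. The total size is $2\binom mr$.

For even $\alpha$, number $J$ by binary strings of length $\lceil\log_2m\rceil$ and use one pair for each shorter string $\sigma$. Here $\mathcal B$ consists of the $r$-sets whose largest element starts with $\sigma0$, and $\mathcal B'$ of the $r$-sets whose smallest element starts with $\sigma1$. Each $r$-set lies in $O(\log m)$ families.

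For $\alpha=2$, sort $J=[m]$ by distance and let both families consist of all singletons. Redirect the two arcs leaving the source with label $\{j\}$ to $u_{\min\{\pi(\{j\}),\,j-1\}}$ and $v_{\max\{\pi(\{j\}),\,j\}+1}$. Then no facility is paired with itself. A pair with sum at most $LB$ is entered through its larger index, and any other pair through its smaller index.

For integer distances, use the dynamic program whose states record the current facility, the number of chosen facilities and their total distance $t\le\alpha U$. A final arc charges $\max\{LB,t\}$. This network has $O(mU)$ arcs. ∎

## 3 Matrices of large nonnegative rank

In this section $\alpha\ge3$, so $r\ge2$. We set
$$\kappa=2r-1,\qquad\theta=\frac1{\alpha+1},\qquad\delta=\frac{\theta}{8\alpha},\qquad D=\lceil2\alpha^2/\delta\rceil,$$
and fix $\varepsilon>0$ with
$$\big((1+2D\varepsilon)^\alpha-1\big)(2/\delta)^\alpha\le1.\tag{2}$$
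Let $q$ be a large prime, $\mathbb F=\mathbb Z/q\mathbb Z$ and $\psi(t)=\exp(2\pi\sqrt{-1}\,t/q)$. All constants below are independent of $q$, and $\mathbb E$ denotes a uniform average.

### 3.1 Sets without zero sums

We first construct sets that admit no zero sum, although each carries most of a density with small Fourier coefficients. The random choice follows Alon and Roichman (1994).

**Lemma 4.** *There is a constant $\ell$ such that the following holds for all primes $q>2D+1$, with $\Gamma=\{-D,\dots,D\}^\ell\setminus\{0\}\subseteq\mathbb F^\ell$. There are sets $Z_k\subseteq\mathbb F^\ell$ and functions $\varphi_k:\mathbb F^\ell\to[\delta,\infty)$ for $k\in[\kappa]$ such that*

1. *$0\notin Z_1+\dots+Z_\kappa$,*
2. *$\varphi_k(\xi)=1+\sum_{\lambda\in\Gamma}\hat\varphi_k(\lambda)\psi(\lambda\cdot\xi)$ with $|\hat\varphi_k(\lambda)|\le\varepsilon$,*
3. *$\mathbb E_\xi\,\varphi_k(\xi)\mathbf 1[\xi\notin Z_k]\le2\delta$.*

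*Proof.* Define $\|\xi\|^2=\frac1\ell\sum_{t=1}^\ell|1-\psi(\xi_t)|^2$. Then $\|\cdot\|$ is symmetric and subadditive. The Fejér kernel
$$f(t)=\frac1{D+1}\Big|\sum_{u=0}^D\psi(ut)\Big|^2=\sum_{|u|\le D}\Big(1-\frac{|u|}{D+1}\Big)\psi(ut)$$
has mean $1$ and satisfies $\mathbb E_t\, f(t)|1-\psi(t)|^2=2/(D+1)$. Hence $\Phi(\xi)=\prod_tf(\xi_t)$ is a probability density. By Markov's inequality, it gives mass at most $2\alpha^2/(D+1)\le\delta$ to $\{\|\xi\|>1/\alpha\}$.

For each $k$, draw a list of $\ell^2$ centers from $\mathbb F^\ell$, all independently and uniformly. We apply Hoeffding's inequality twice.

- A fixed sum of one center from each list is uniform. Its squared norm is an average of $\ell$ independent variables in $[0,4]$ with mean $2$, so it is at most $1$ with probability at most $e^{-\ell/8}$.
- For $\lambda\in\Gamma$, the average of $\psi(\lambda\cdot b)$ over the centers $b$ of one list exceeds $\varepsilon$ in absolute value with probability at most $4e^{-\ell^2\varepsilon^2/4}$.

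For a large constant $\ell$, we have $\ell^{2\kappa}e^{-\ell/8}+4\kappa(2D+1)^\ell e^{-\ell^2\varepsilon^2/4}<1$. We fix centers for which none of these events occurs.

Let $Z_k$ be the set of points within distance $1/\alpha$ of a center in list $k$. Let $\varphi_k(\xi)=\delta+(1-\delta)\mathbb E_b\,\Phi(\xi-b)$, where $b$ runs through that list. Statements 2 and 3 follow directly. A zero sum in $Z_1+\dots+Z_\kappa$ would give a sum of centers with norm at most $\kappa/\alpha\le1$, which proves statement 1. ∎

### 3.2 A generic code

A *pattern* $(T,\lambda)$ consists of a set $T\subseteq[\kappa]$ with $|T|\le r-1$ and vectors $\lambda_t\in\Gamma$ for $t\in T$. The number of patterns is a constant. Two patterns $(S,\sigma)$ and $(T,\lambda)$ form a *generic pair* if $S\cap T=\emptyset$, $|S|+|T|\ge r$, and $\sigma_k,\lambda_t$ are linearly independent over $\mathbb F$ for some $k\in S$ and $t\in T$.

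For a subspace $C\subseteq\mathbb F^\kappa$, let
$$H=\Big\{(h_1,\dots,h_\kappa)\in(\mathbb F^\ell)^\kappa:\ \sum_kc_kh_k=0\text{ for all }c\in C\Big\}.$$
The second property in the next lemma is similar in spirit to the higher-order MDS conditions of Brakensiek, Gopi and Makam (2022).

**Lemma 5.** *For every sufficiently large prime $q$, there is an $r$-dimensional subspace $C$ with the following properties.*

1. *Any $r$ entries of a uniform $c\in C$ are independent and uniform, and so are any $r-1$ entries of a uniform $h\in H$.*
2. *Let $(S,\sigma),(T,\lambda)$ be a generic pair, and let $c\in C\setminus\{0\}$ vanish on $S$. Then some $h\in H$ satisfies $\sigma_k\cdot h_k=0$ for all $k\in S$ and $\sum_{t\in T}c_t\,\lambda_t\cdot h_t\ne0$.*

*Proof.* We choose $g_1,\dots,g_\kappa\in\mathbb F^r$ and set $C=\{(u\cdot g_k)_k:u\in\mathbb F^r\}$. Statement 1 holds if any $r$ of the $g_k$ are linearly independent. Indeed, the equations defining $H$ can then be solved uniquely for any $r$ entries in terms of the other $r-1$.

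Fix a generic pair and let $T'=[\kappa]\setminus(S\cup T)$. The linear functionals vanishing on $H$ are the maps $h\mapsto\sum_k(Vg_k)\cdot h_k$ with $V\in\mathbb F^{\ell\times r}$. Thus, if statement 2 fails, the homogeneous linear system
$$\begin{aligned}
u\cdot g_k=0,\quad Vg_k&=v_k\sigma_k&&(k\in S),\\
Vg_k&=(u\cdot g_k)\lambda_k&&(k\in T),\\
Vg_k&=0&&(k\in T')
\end{aligned}\tag{3}$$
in the unknowns $u$, $V$ and $(v_k)_{k\in S}$ has a nonzero solution.

We exhibit vectors $g_k$ for which (3) has only the zero solution. Each of $S,T,T'$ has between $1$ and $r-1$ elements. Pick $k\in S$ and $t\in T$ with $\sigma_k,\lambda_t$ independent, and pick any $t'\in T'$. Set $g_k=e_1$, $g_t=e_2$ and $g_{t'}=e_1+e_2$. Then (3) gives $u_1=0$ and $v_k\sigma_k+u_2\lambda_t=0$. Hence $u_2=0$ and $Ve_1=Ve_2=0$.

List the other $2(r-2)$ indices part by part, and pair positions that differ by $r-2$. No part has more than $r-2$ of these indices, so each pair meets two different parts. Assign the unit vectors $e_3,\dots,e_r$ to the pairs, using the same vector for both members of a pair. For each of the three possible combinations of parts, the equations of the pair with vector $e_j$ imply $u_j=0$ and $Ve_j=0$. Thus $u=0$ and $V=0$, and so all $v_k$ vanish.

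Consequently, (3) has a minor using all columns that is a nonzero polynomial in the entries of the $g_k$. Multiply these minors over all generic pairs, together with the determinants of all $r$-subsets of the $g_k$. The product is a nonzero polynomial of bounded degree. If $q$ exceeds this degree, it is nonzero at some point over $\mathbb F$, and this point gives the required $C$. ∎

We fix such a $C$. For $(c,h)\in C\times H$, we write $\xi_k=c_kh_k\in\mathbb F^\ell$ and define
$$M(c,h)=|\{k\in[\kappa]:\xi_k\notin Z_k\}|-\theta,\qquad
W(c,h)=\sum_{\substack{T\subseteq[\kappa]\\|T|\le r-1}}\ \prod_{t\in T}\big(\varphi_t(\xi_t)-1\big).$$
Since $\sum_k\xi_k=0$, Lemma 4 gives $1-\theta\le M\le\alpha$. We will show that $W$ correlates negatively with $M$, but is almost nonnegative on average over every rectangle.

### 3.3 Rectangles

The following lemma says that a biased inner product forces its arguments to be concentrated.

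**Lemma 6.** *Let $X,Y$ be nonempty finite sets, and let $f:X\to\mathbb F^t$, $g:Y\to\mathbb F^t$ and $\gamma:Y\to\mathbb C$ with $|\gamma|\le1$. Suppose that $|\mathbb E_{x,y}\,\gamma(y)\psi(f(x)\cdot g(y))|\ge\beta>0$. Then there are $X'\subseteq X$ and $Y'\subseteq Y$, each of relative size at least $\beta/3$, with $|f(X')|\,|g(Y')|\le9q^t/\beta^2$.*

*Proof.* Sort the values of $f$ by nonincreasing frequency. Let $N_X$ be minimal such that the preimage $X'$ of the first $N_X$ values has relative size at least $\beta/3$. Define $N_Y$ and $Y'$ in the same way.

Dropping the terms that belong to the first $N_X-1$ values of $f$ or the first $N_Y-1$ values of $g$ changes the average by at most $2\beta/3$. The remaining relative frequencies are at most $1/N_X$ and $1/N_Y$. Hence they form vectors of squared Euclidean norm at most $1/N_X$ and $1/N_Y$, and weighting by $\gamma$ does not increase the latter. The matrix $(\psi(u\cdot v))_{u,v\in\mathbb F^t}$ has spectral norm $q^{t/2}$. Therefore $\beta/3\le\big(q^t/(N_XN_Y)\big)^{1/2}$. ∎

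Let $\mu$ be the uniform probability measure on $C\times H$. A *rectangle* is a set $X\times Y$ with $X\subseteq C$ and $Y\subseteq H$. A *cell of order $s$* is obtained from a pattern $(S,\sigma)$ with $|S|=s$ by prescribing the values $c_k$ and $\sigma_k\cdot h_k$ for all $k\in S$. The only cell of order $0$ is $C\times H$.

**Lemma 7.** *For every $\eta\in(0,1]$ and $s\in\{0,\dots,r-1\}$, there is a constant $K(s,\eta)>0$ such that every rectangle $R$ inside a cell of order $s$ satisfies*
$$\int_R(W+\eta)\,d\mu\ge-K(s,\eta)\,q^{-r-s}.$$

*Proof.* We use downward induction on $s$, for all $\eta$ simultaneously. Let $X_0\times Y_0$ be a cell with pattern $(S,\sigma)$. Expanding the factors of $W$ outside $S$ by Lemma 4 gives $W=\sum W_\lambda$. The sum runs over the patterns $(T,\lambda)$ with $T\cap S=\emptyset$, and
$$W_\lambda=G_{|T|}\Big(\prod_{t\in T}\hat\varphi_t(\lambda_t)\Big)\chi_\lambda,$$
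where
$$\chi_\lambda=\psi\Big(\sum_{t\in T}c_t\,\lambda_t\cdot h_t\Big),\qquad
G_j=\sum_{\substack{S'\subseteq S\\|S'|\le r-1-j}}\ \prod_{k\in S'}\big(\varphi_k(\xi_k)-1\big).$$
The entries $c_k$ with $k\in S$ are fixed on the cell, so there $W_\lambda=\gamma_\lambda(h)\chi_\lambda$ for a function $\gamma_\lambda$ of $h$ alone. Let $\Lambda\ge1$ be a constant bounding $|W|$, all $|\gamma_\lambda|$ and the number of patterns.

We call a term *short* if $1\le|T|\le r-1-s$, *generic* if its pattern forms a generic pair with $(S,\sigma)$, and *residual* otherwise.

*Residual terms.* The term with $T=\emptyset$ is $G_0=\prod_{k\in S}\varphi_k(\xi_k)>0$. Since $\varphi_k\ge\delta$, we have
$$|G_j|\le\prod_{k\in S}\big(1+|\varphi_k(\xi_k)-1|\big)\le(2/\delta)^\alpha G_0 .$$
Other residual terms exist only if $S\neq\emptyset$. In such a term, every $\lambda_t$ is a multiple of one fixed vector $\sigma_k$. A multiple is determined by its entry in a fixed nonzero coordinate of $\sigma_k$, so $\Gamma$ contains at most $2D$ of them. The absolute values of these terms therefore sum to at most $((1+2D\varepsilon)^\alpha-1)(2/\delta)^\alpha G_0$. By (2), the sum of all residual terms has nonnegative real part at every point.

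*Generic terms.* Apply Lemma 5(2) to the difference of two elements of $X_0$. It shows that the rows of the matrix $\chi_\lambda$ on $X_0\times Y_0$ are pairwise orthogonal, so its spectral norm is $|Y_0|^{1/2}$. Moreover, $|Y_0|=q^{-s}|H|$ and $|C|=q^r$. Hence every rectangle $R=X\times Y$ in the cell satisfies
$$\Big|\int_RW_\lambda\,d\mu\Big|\le\frac{\Lambda\,(|X||Y||Y_0|)^{1/2}}{|C||H|}=\Lambda\big(\mu(R)\,q^{-r-s}\big)^{1/2}.$$

*Short terms.* Set $\beta=\eta/(4\Lambda^2)$. We claim that there is a constant $K'$ such that every nonempty rectangle $R$ in the cell contains a rectangle $R'$ with
$$\mu(R')\ge\frac{\beta^2}9\mu(R)\qquad\text{and}\qquad\int_{R'}\Big(W+\frac\eta2\Big)d\mu\ge-K'q^{-r-s}.\tag{4}$$

Suppose first that $|\int_RW_\lambda\,d\mu|\le\beta\Lambda\mu(R)$ for all short terms. This always holds in the base case $s=r-1$, which has no short terms. Then
$$\int_RW\,d\mu\ge-\frac\eta4\mu(R)-\Lambda^2\big(\mu(R)q^{-r-s}\big)^{1/2}\ge-\frac\eta2\mu(R)-\frac{\Lambda^4}\eta q^{-r-s},$$
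and we take $R'=R$.

Otherwise, apply Lemma 6 to a violating short term, with the maps $c\mapsto(c_t)_{t\in T}$ and $h\mapsto(\lambda_t\cdot h_t)_{t\in T}$ and the weight $\gamma_\lambda/\Lambda$. This gives a rectangle $R'$ of the required measure. The values of the two maps partition $R'$ into at most $9q^{|T|}/\beta^2$ rectangles, each inside a cell of order $s+|T|\le r-1$. By induction,
$$\int_{R'}\Big(W+\frac\eta2\Big)d\mu\ge-\frac{9q^{|T|}}{\beta^2}\,K\big(s+|T|,\eta/2\big)\,q^{-r-s-|T|}.$$
The factors $q^{|T|}$ cancel, which proves (4).

*Iteration.* The set $R\setminus R'$ is a disjoint union of at most two rectangles, to which we apply (4) again. After $\tau$ rounds, fewer than $2^\tau$ rectangles have been removed, and the remainder has measure at most $(1-\beta^2/9)^\tau\mu(R)$. Choose a constant $\tau$ with $\Lambda(1-\beta^2/9)^\tau\le\eta/2$. Then the integral of $W+\eta/2$ over the remainder is at least $-\eta\mu(R)/2$. Adding the estimates proves the lemma with $K(s,\eta)=2^\tau K'$. ∎

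We can now bound the nonnegative rank of $M$.

**Proposition 8.** *We have $\operatorname{rk}_+(M)=\Omega(q^r)$.*

*Proof.* Expand $W$ as above with $S=\emptyset$. Fix $k\in[\kappa]$ and consider a term whose set $T$ contains some $t\ne k$. Condition on $h$ and on the entries of $c$ in $(T\cup\{k\})\setminus\{t\}$. Since $|T\cup\{k\}|\le r$, the entry $c_t$ is still uniform. Hence $\chi_\lambda$ averages to zero unless $\lambda_t\cdot h_t=0$, an event of probability $1/q$.

The other terms sum to $\varphi_k(\xi_k)$, and $\xi_k$ is uniform conditional on $c_k\ne0$. Lemma 4 therefore gives
$$\int W\,d\mu=1+O(1/q),\qquad\int W\,\mathbf 1[\xi_k\notin Z_k]\,d\mu\le2\delta+O(1/q).$$
With $\eta=\theta/(4\alpha)$ and $q$ large, we obtain
$$\int(W+\eta)M\,d\mu\le2\delta\kappa-\theta+\eta\alpha+O(1/q)\le-\theta/4 .$$

Now write $M$ as a sum of nonnegative rank-one matrices. Each summand is bounded by $\alpha$, so it has the form $\alpha\,u(c)v(h)$ with $0\le u,v\le1$. Thresholding $u$ and $v$ at independent uniform levels expresses $u(c)v(h)$ as an average of indicators of rectangles. By Lemma 7, each summand contributes at least $-\alpha K(0,\eta)q^{-r}$ to the last integral. Hence there are at least $\theta q^r/(4\alpha K(0,\eta))$ summands. ∎

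## 4 Lower bounds on the size of lifted relaxations

We use the factorization theorem of Yannakakis (1991) in the following form. If affine functions are nonnegative on a polyhedron $P$, then any matrix of their values at points of $P$ has nonnegative rank at most $\operatorname{xc}(P)+1$.

### 4.1 Encoding the code in distances

Given a partition $J=J_0\cup J_1\cup\dots\cup J_\alpha$, a *transversal* is a set consisting of one facility from each of $J_1,\dots,J_\alpha$.

**Lemma 9.** *Let $\alpha\ge3$ and let $m$ be sufficiently large. There are a prime $q=\Theta(m)$, such a partition with $|J_0|\ge\alpha$, a coloring of $J\setminus J_0$ with $\alpha+1$ colors, integers $a_j$ with $|a_j|=O(m^{r-1})$, and sets $N(h)\subseteq J\setminus J_0$ for $h\in H$ with the following properties.*

1. *The vector $a$ vanishes on $J_0$. Every $A\in\mathcal J^\alpha$ with $a(A)=0$ either lies in $J_0$ or is a transversal meeting every $N(h)$.*
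2. *For each $c\in C$ and each color $s$, there is a transversal $A(c,s)$ of color $s$ with $a(A(c,s))=0$ and $|A(c,s)\cap N(h)|=M(c,h)+\theta$ for all $h\in H$.*

*Proof.* By Bertrand's postulate, there is a prime $q$ such that the number of tuples
$$(k,t,u,s)\in[\alpha]\times\mathbb F\times\{0,1\}^{r-1}\times[\alpha+1]$$
lies between $m/8$ and $m/2$. Each tuple is a facility in $J_k$ with color $s$. The other facilities form $J_0$. Let $N(h)$ consist of the tuples with $k\le\kappa$ and $th_k\notin Z_k$.

Choose $b_1,\dots,b_\kappa\in\mathbb F^{r-1}$ with $C=\{c:\sum_kc_kb_k=0\}$, and set $b_\alpha=0$ if $\alpha$ is even. Let $e_1,\dots,e_{\alpha-1}$ be the unit vectors of $\mathbb Z^{\alpha-1}$, and let $e_\alpha=-e_1-\dots-e_{\alpha-1}$. Assign to the facility $(k,t,u,s)$ the vector
$$\big(e_k,\ \langle tb_k\rangle-qu\big)\in\mathbb Z^{\alpha-1}\times\mathbb Z^{r-1},$$
where $\langle\cdot\rangle$ takes representatives in $\{0,\dots,q-1\}$. Assign the zero vector to the facilities in $J_0$.

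Suppose the vectors of $A\in\mathcal J^\alpha$ sum to zero. By the first component, $A$ meets $J_1,\dots,J_\alpha$ equally often, so it lies in $J_0$ or is a transversal. In the latter case, the second component shows that its values $t$ in $J_1,\dots,J_\kappa$ form an element of $C$. Then $A$ meets each $N(h)$ by Lemma 4(1).

Conversely, let $c\in C$, and set $c_\alpha=0$ if $\alpha$ is even. All entries of $\sum_k\langle c_kb_k\rangle$ lie in $\{0,q,\dots,(\alpha-1)q\}$. Hence there are $u_k\in\{0,1\}^{r-1}$ such that the vectors of $A(c,s)=\{(k,c_k,u_k,s):k\in[\alpha]\}$ sum to zero. The size of $A(c,s)\cap N(h)$ follows from the definition of $M$.

Finally, let $a_j$ be the value of the vector of $j$ in a mixed radix system, with radix $\alpha+1$ for the first $\alpha-1$ positions and $\alpha q+1$ for the others. In a sum of $\alpha$ vectors, each entry is smaller than its radix in absolute value. By considering the lowest nonzero position, we see that $a(A)=0$ exactly when the vectors of $A$ sum to zero. Clearly, $|a_j|=O(q^{r-1})$. ∎

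Let $\Delta=1+\max_j|a_j|$ and $LB=2\alpha\Delta$. A customer *with offset* $a'\in[-\Delta,\Delta]^m$ has distance $2\Delta+a_j'$ to facility $j$. Instances made of such customers are metric, and $d_{iA}\le LB$ is equivalent to $a'(A)\le0$.

### 4.2 Formulations of the lifted relaxation

**Theorem 10.** *Fix $\alpha\ge1$. For all sufficiently large $m$, all $n\ge2$ and all $p$ with $\alpha<p<m$, there is a metric instance with integer distances of size $O(m^{r-1})$ such that*
$$\operatorname{xc}(\mathcal P(\nu))=\Omega(nm^r).$$

*Proof.* Let $\alpha\ge3$. Take $n-1$ customers with offset $a$ and a last customer with offset $0$. Fix an $\alpha$-set $A_0\subseteq J_0$. The last customer gives $\nu\ge LB$, and any solution containing $A_0$ shows that $\nu=LB$.

Intersect $\mathcal P(LB)$ with the equations $z=LB$ and $a\cdot x_i=0$ for $i<n$. This does not increase the extension complexity. By Lemma 2 and (1), each $x_i$ with $i<n$ is then a convex combination of vectors $\mathbf 1_A$ with $a(A)=0$. By Lemma 9, the functions
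$$x_i(N(h))-\theta\,x_i(J_1)\qquad(i<n,\ h\in H)$$
are nonnegative on the intersection.

For $i<n$ and $c\in C$, we define a point of the intersection. Let
$$x_i=\tfrac1\alpha\mathbf 1_{A(c,1)}+\big(1-\tfrac1\alpha\big)\mathbf 1_{A_0},$$
and assign all other customers to $A_0$. Choose $y$ with $\mathbf 1_{A_0}+\frac1\alpha\mathbf 1_{A(c,1)}\le y\le\mathbf 1$ and $y(J)=p$, which is possible because $p\ge\alpha+1$.

The values of the functions at these points form a block diagonal matrix with $n-1$ blocks $M/\alpha$. A nonnegative rank-one summand of such a matrix meets at most one block. Its nonnegative rank is therefore $(n-1)\operatorname{rk}_+(M)$, which is $\Omega(nm^r)$ by Proposition 8.

For $\alpha\le2$, let all distances be $1$, and fix an $\alpha$-set $A_0$. For $i\in I$ and $j\notin A_0$, consider a solution in which $i$ uses $j$ in place of one element of $A_0$, and all other customers use $A_0$. The values of the functions $x_{ij}$ with $j\notin A_0$ at these points form an identity matrix of order $n(m-\alpha)$. ∎

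Theorems 3 and 10 together give the following.

**Corollary 11.** *Fix $\alpha$, and let $n\ge2$ and $\alpha<p<m$. The worst-case extension complexity of the lifted relaxation is $\Theta(nm^{\lceil\alpha/2\rceil})$ if $\alpha$ is odd or $\alpha=2$. For even $\alpha\ge4$, it lies between $\Omega(nm^{\alpha/2})$ and $O(nm^{\alpha/2}\log m)$.*

On the instances of Theorem 10, the dynamic program of Theorem 3(3) is optimal up to a constant factor for every $\alpha$.

### 4.3 Relaxations attaining the lifted bound

Theorem 10 concerns the whole feasible region, whereas an algorithm may need only the bound $LB^\#_1$. We therefore allow the lifted inequalities of each customer to be replaced by any valid system, possibly with additional variables.

**Definition 12.** A *lifting scheme* $Q$ for given $\alpha$ and $m$ assigns a polyhedron $Q(d,LB)\supseteq E(d,LB)$ to each $d\in\mathbb R_{\ge0}^m$ and $LB\in\mathbb R$. Its *size* is the supremum of the extension complexities of these polyhedra. Let $\mathcal L_Q(LB)$ be the value of (LF1) when the lifted inequalities are replaced by $z\ge LB$ and $(x_i,z)\in Q(d_i,LB)$ for all $i\in I$. Let $LB_Q^\#=\inf\{LB:\mathcal L_Q(LB)=LB\}$.

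A scheme need not be efficiently computable. The scheme $Q=E$ attains $LB^\#_1$, and the proof of Theorem 3 bounds its size.

**Theorem 13.** *Fix $\alpha\ge3$. There is an $\omega>0$ such that the following holds for all sufficiently large $m$. For every lifting scheme $Q$ of size at most $\omega m^r$, there is a metric instance with $p=\alpha$, with $\alpha(\alpha+1)+3$ customers and with integer distances of size $O(m^{r-1})$ on which*
$$LB_Q^\#\le\nu-1\qquad\text{and}\qquad LB_1^\#=\nu .$$

*Proof.* We use Lemma 9 and $LB=2\alpha\Delta$. Let $J_{k,s}$ be the set of facilities of color $s$ in $J_k$. Customers $1$, $2$ and $3$ have offsets $a$, $-a$ and $\mathbf 1_{J_0}$. Consider
$$P=\{x\ge0:\ x(J_0)=0,\ \ x(J_{k,s})=\theta\ \text{ for all }k,s,\ \ (x,LB)\in Q(d_1,LB)\cap Q(d_2,LB)\}.$$
We have $\operatorname{xc}(P)\le2\omega m^r+m$. Moreover, $P$ contains the points $x^c=\theta\sum_s\mathbf 1_{A(c,s)}$ for $c\in C$, and $x^c(N(h))-\theta=M(c,h)$.

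If all inequalities $x(N(h))\ge\theta$ were valid for $P$, then $\operatorname{rk}_+(M)\le2\omega m^r+m+1$. Since $r\ge2$, this contradicts Proposition 8 for small $\omega$ and large $m$. Hence there are $x^*\in P$ and $N=N(h)$ with $x^*(N)<\theta$.

We complete the instance as follows. For each $k\in[\alpha]$ and each color $s$, add a customer with offset $\mathbf 1_{N\cap J_k}-\mathbf 1_{J_{k+1,s}}$, where $k+1$ is read as $1$ for $k=\alpha$.

First, we show that $x_i=y=x^*$ for all $i$ and $z=LB$ is feasible for the scheme. For customers $1$ and $2$, this holds because $x^*\in P$. Since $x^*(J_k)=1$ for all $k\in[\alpha]$, the vector $x^*$ is the expected incidence vector of a random transversal, and we may couple the choices in different parts freely. By (1), this settles customer $3$.

For the customer of $(k,s)$, we have $x^*(N\cap J_k)<\theta=x^*(J_{k+1,s})$. So we can couple the choices such that picking from $N\cap J_k$ implies picking from $J_{k+1,s}$. Every resulting transversal has total distance at most $LB$, and (1) applies again. Hence $LB^\#_Q\le LB$.

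Next, suppose that $\mathcal L_1(LB')=LB'$ for some $LB'<LB+1$, and take an optimal solution. Since $p=\alpha$, all $x_i$ equal $y$. By (1) and the integrality of the distances, for each offset $a'$ the vector $y$ is a convex combination of vectors $\mathbf 1_A$ with $a'(A)\le0$.

The first three customers give $a\cdot y=0$ and $y(J_0)=0$. Thus the combination for customer $1$ uses only transversals with $a(A)=0$. By Lemma 9, we get $y(N)\ge1$ and $y(J_k)=1$ for all $k\in[\alpha]$. The other customers give $y(N\cap J_k)\le y(J_{k+1,s})$. Summing over $k$ and $s$ yields $(\alpha+1)\,y(N)\le\alpha$, a contradiction.

Hence $LB+1\le LB_1^\#\le\nu$. Opening any set $A(c,s)$ shows that $\nu\le LB+1$, which completes the proof. ∎

The loss of one unit is small relative to the distances. Distances of this order are necessary, however, because Theorem 3(3) gives exact formulations of size $o(m^r)$ per customer for integer distances of size $o(m^{r-1})$.

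## 5 Lifting when $\alpha$ is part of the input

GJS (Theorems 22, 25 and 32) compute $LB_1^\#$ and $LB_3^\#\le LB_1^\#$ in polynomial time for fixed $\alpha$. By their Theorem 21, a lower bound $LB$ on $\nu$ satisfies $LB_3^\#\le LB$ if and only if there is a $y\in[0,1]^J$ with $y(J)\le p$ and
$$\sum_{A\in\mathcal J^\alpha:\ d_{iA}\le LB}\ \min_{j\in A}y_j\ \ge1\qquad\text{for all }i\in I.\tag{5}$$
The left-hand side can count knapsack solutions, which leads to the second part of the next theorem.

**Theorem 14.** *Let $\alpha$ be part of the input and let the distances be encoded in binary. Even on metric instances, computing $LB_1^\#$ is NP-hard, and computing $LB_3^\#$ is #P-hard under polynomial-time Turing reductions.*

*Proof.* Subset sum is NP-complete. Counting its solutions is #P-hard, since the reduction from 3-SAT in Cormen et al. (2009, Section 34.5.5) preserves the number of solutions.

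Given positive integers $v_1,\dots,v_N$ and a target $0<v_0<V=1+\sum_{k\ge1}v_k$, let $w$ consist of the $2N$ weights $3^kV$ and $3^kV+v_k$ for $k\in[N]$. Let $b^*=v_0+V\sum_{k=1}^N3^k$. The $N$-sets of weight exactly $b^*$ correspond bijectively to the subset sum solutions.

For the first claim, let $m=2N$ and $p=\alpha=N$. Take two customers with offsets $a$ and $-a$, where now $a_j=Nw_j-b^*$, and define $\Delta$ and $LB$ as in Section 4.1. If some $\alpha$-set has $a(A)=0$, then $LB^\#_1\le\nu\le LB$. Conversely, if $LB_1^\#\le LB$, then $x_1=x_2=y$ is a convex combination of vectors $\mathbf 1_A$ with $a(A)\le0$, and $a\cdot y\ge0$. So some $\alpha$-set has $a(A)=0$.

For the second claim, let $T_0$ be the number of $N$-sets of weight at most $b$. Computing $T_0$ for $b=b^*$ and $b=b^*-1$ counts the subset sum solutions. The case $T_0=0$ can be checked directly. By binary search, it suffices to decide whether $T_0\ge T$ for a given $T$ with $2\le T\le4^N$.

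Let $2^t\le T<2^{t+1}$. Let $T_1,\dots,T_L$ consist of the numbers $2,4,\dots,2^t$ and of the number $2^{t-u}T$ for each power $2^u$ in the binary expansion of $T-2^t$. Then $1\le L\le4N$, each of these numbers is at most $16^N$, and
$$\sum_{k=1}^L\frac1{T_k}=1-2^{-t}+\frac{T-2^t}{2^tT}=1-\frac1T .$$

The facilities are $16N$ items and special facilities $s_0,\dots,s_L$. We set $\alpha=N+1$ and $p=16N+1<m$. For each $k\in\{0,\dots,L\}$, we choose item weights $w^k$ and a capacity $b_k$ such that exactly $T_k$ sets of $N$ items have weight at most $b_k$:

- For $k=0$, use $w$ and $b$, and give all further items weight $b+1$.
- For $k\ge1$, use $w^k_j=2^j$ and let $b_k$ be the $T_k$-th smallest weight of an $N$-set. It exists because $\binom{16N}N\ge16^N$, and it can be found bit by bit using binomial coefficients.

Customer $k$ has threshold $\rho_k=N(b_k+1)+b_k$. Its distance is $0$ to $s_k$, $b_k+1+w_j^k$ to item $j$, and $\rho_k+1$ to the other special facilities. The $\alpha$-sets within its threshold consist of $s_k$ and one of the $T_k$ item sets above. For each item, we add a customer with threshold $0$ that has distance $0$ to one $\alpha$-set of items containing this item, and distance $1$ to all other facilities.

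Now replace each $d_{ij}$ by $\alpha d_{ij}-\rho_i+\Delta'$, where $\rho_i$ is the threshold of customer $i$ and the integer $\Delta'$ is large enough to make the instance metric. All thresholds become $LB=\alpha\Delta'$. This is a lower bound on $\nu$, since meeting all thresholds would require opening all $m$ facilities.

Condition (5) holds exactly when $y_j=1$ for every item and $y_{s_k}\ge1/T_k$ for all $k$. The least possible value of $y(J)$ is therefore $16N+1/T_0+1-1/T$. Hence $LB_3^\#\le LB$ if and only if $T_0\ge T$. ∎

The value $\nu$ can be computed in polynomial time with an NP oracle. By the inclusion $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ of Toda (1991), the same is impossible for $LB_3^\#$ unless the polynomial hierarchy collapses.

## 6 Conclusions

For fixed $\alpha$, the exponent in the size of the lifted relaxation of the $p\alpha$CCP can be reduced from $\alpha$ to $\lceil\alpha/2\rceil$, and no further. For $\alpha\ge3$, the same limit applies to every lifting scheme that treats the customers separately and always attains $LB_1^\#$. These results are asymptotic, and the constants in the lower bounds are small.

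It remains open whether the factor $\log m$ can be removed for even $\alpha\ge4$. Theorem 13 also leaves room for smaller relaxations whose constraints combine the distances of several customers. On the practical side, the formulation of size $O(nm)$ for $\alpha=2$ makes the separation of lifted inequalities unnecessary. We have not tested whether this speeds up branch-and-cut.

## References

- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Struct. Algorithms* 5, 1994.
- arXiv:2612.35578. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, 2026.
- D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. *Math. Program.* 153, 2015.
- J. Brakensiek, S. Gopi and V. Makam. Lower bounds for maximally recoverable tensor codes and higher order MDS codes. *IEEE Trans. Inf. Theory* 68, 2022.
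- S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63, 2016.
- T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.
- E. Gaar, S. Joosten and M. Sinnl. Investigating mixed-integer programming approaches for the $p$-$\alpha$-closest-center problem. arXiv:2603.13214, 2026.
- E. Gaar and M. Sinnl. A scaleable projection-based branch-and-cut algorithm for the $p$-center problem. *Eur. J. Oper. Res.* 303, 2022.
- E. Gaar and M. Sinnl. Exact solution approaches for the discrete $\alpha$-neighbor $p$-center problem. *Networks* 82, 2023.
- J. Gajarský, P. Hliněný and H. R. Tiwary. Parameterized extension complexity of independent set and related problems. *Discrete Appl. Math.* 248, 2018.
- M. Göös, R. Jain and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.* 47, 2018.
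- M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45, 2016.
- S. L. Hakimi. Optimum distribution of switching centers in a communication network and some related graph theoretic problems. *Oper. Res.* 13, 1965.
- E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *J. ACM* 21, 1974.
- P. Hrubeš. On the nonnegative rank of distance matrices. *Inf. Process. Lett.* 112, 2012.
- P. K. Kothari, R. Meka and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017.
- R. K. Martin, R. L. Rardin and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.* 38, 1990.
- S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.* 41, 2013.
- D. Ristić, D. Urošević, N. Mladenović and R. Todosijević. Solving the $p$-second center problem with variable neighborhood search. *Comput. Sci. Inf. Syst.* 20, 2023.
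- T. Rothvoß. The matching polytope has exponential extension complexity. *J. ACM* 64, 2017.
- S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.* 20, 1991.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
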